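\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}

\title{On the Self-Fulfilling Saturation of the Value of Ramp-Constrained Storage under Finite-Memory Price Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
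Storage is commonly operated and valued with a stochastic model fitted to past prices. This paper studies that practice when storage itself moves the price. We consider a synchronized fleet of identical, lossless, price-taking devices of duration $n$, a Markov net load with a uniformly positive transition density, and a supply curve whose floor and cap are reached with positive probability. The owners respond optimally to a model that is exactly calibrated to the equilibrium prices but conditions only on the discretized prices and net loads of the last $L$ periods. The model of independent prices is a special case.

For every fixed $L$ and every equilibrium, we prove that the bid curve is flat, up to an error that decays exponentially with the distance from empty and full. Generation cost exceeds its unlimited-capacity level by $\Theta(1/n)$, against $\Theta(1/n^2)$ under efficient dispatch. Yet the owners earn a fraction $1-O(1/n)$ of the perfect-foresight profit, and their model values all further capacity at $e^{-\Theta(n)}$. If the power rating is fixed and energy capacity is added at unit cost $r$ for as long as the model says it pays, the market builds a duration $\Theta(\log(1/r))$ as $r\to0$. The efficient duration is $\Theta(r^{-1/3})$. Equilibria exist for smoothed discretizations and for the independent model. Efficient dispatch and investment become an equilibrium when the owners condition on the net load and the fleet's state of charge.
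\end{abstract}

\section{Introduction}

A grid that relies on wind and sun needs storage of long duration, and private investors are expected to build much of it. To decide how to bid and how much to build, an investor typically fits a model to the price history and solves a dynamic program. As storage grows, that history is increasingly made by storage. In Great Britain, for example, individual batteries behave like price takers while the fleet shapes the marginal price \citep{Dalton}. It is therefore important to know whether a well-fitted price model still leads to the right operation and the right investment.

The question arises from the work of \citet{FRD}. They derive the optimal threshold policy of a ramp-constrained device under independent exogenous prices, and find that its value saturates quickly as capacity grows. They support the independence assumption by showing that the policy earns up to about $90\%$ of the perfect-foresight profit on market data. They also raise the concern that arbitrage may not attract enough investment. In their Section 5.3 they close the loop in a simulation: the owners know only the stationary distribution of prices, while their response enters the clearing equation. We analyze this closed loop, with exact clearing and with price models of any fixed finite memory.

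Three streams of literature are related to our work. The first takes prices as exogenous. Threshold policies under Markov prices are studied by \citet{Secomandi} and \citet{Zheng}, and guarantees against perfect foresight are proved by \citet{Correa} and \citet{Aggarwal}. \citet{STARS} show that regret under independent, identically distributed (i.i.d.) prices is governed by the mass of the distribution near its median. That mass is an input in their work. In ours it is determined by the market, and finding it is the main step.

The second stream has endogenous prices and correct expectations. Competitive storage is then efficient. This is classical for commodities \citep{SS} and has been developed for electricity by \citet{Gast} and \citet{Biggar}. Inefficiencies have been traced to market power \citep{ABBX,Jiang} and to a reliability externality \citep{Shen}, and \citet{RDM} trace volatility to the operator's ignorance of demand. None of these causes is present in our model.

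The third stream studies agents whose models are calibrated but too simple. Our solution concept is a competitive version of the empirical evidence equilibrium of \citet{DS}, and is related to that of \citet{EP}. The closest result in spirit is due to \citet{Steiner}, who show that coarse forecasts make an asset's price constant across categories of states as trade becomes frequent. In their model the state is exogenous. Here the omitted state is an inventory that the bids themselves steer. To our knowledge, the resulting losses in dispatch and investment have not been determined before, even for the independent model.

Our contributions are as follows. They hold for identical lossless devices under Assumption~\ref{as}, for each fixed memory $L$, and for every equilibrium. First, a constant fraction of all prices falls within $e^{-\Omega(n)}$ of the median, and the bid curve is flat except near empty and full. Second, the fleet consequently wanders over its whole range and is empty a fraction $\Theta(1/n)$ of the time. Third, the owners' competitive ratio tends to one, and their model reports that the value of storage has saturated exponentially fast. Fourth, investment guided by this model grows only logarithmically as capacity becomes cheap. Table~\ref{tab} compares these rates with the efficient ones.

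\begin{table}[h]
\centering
\caption{Rates for duration $n\to\infty$ and capacity cost $r\to0$, with $L$ and the power rating fixed}\label{tab}
\begin{tabular}{lcc}
\hline\hline
 & Finite-memory price model & Efficient\\ \hline
Excess generation cost & $\Theta(1/n)$ & $\Theta(1/n^2)$\\
Fraction of periods empty & $\Theta(1/n)$ & $O(1/n^2)$\\
Value assigned to all further capacity & $e^{-\Theta(n)}$ & $\Theta(1/n^2)$\\
Duration built & $\Theta(\log(1/r))$ & $\Theta(r^{-1/3})$\\
Excess cost plus capacity cost & $\Theta(1/\log(1/r))$ & $\Theta(r^{2/3})$\\ \hline
\end{tabular}
\end{table}

The mechanism is the following. Whenever storage is marginal, the price is its own bid. In the historical record these periods look like frequent chances to trade near the median. In fact the cheaper ones occur when the fleet is fairly full and the dearer ones when it is fairly empty. A finite-memory model soon forgets this link. An owner who is running low then expects to refill cheaply and adds almost no precautionary premium to the bid. This concentrates prices further and reinforces the expectation.

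Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} characterizes the equilibrium policy and its performance, and Section~\ref{sec:value} treats the value of storage. Section~\ref{sec:imp} draws the implications for investment, reserves and disclosure, and Section~\ref{sec:con} concludes. Proofs of the numbered results are in the Appendix.

\section{A Dynamic Model of Storage with Price Feedback}\label{sec:model}

\subsection{Notation}

We write $\med$ for the median of three numbers, $\clip(x)=\med(-1,x,1)$, $x^+=\max(x,0)$ and $\osc f=\max f-\min f$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implicit in $O$, $\Omega$ and $\Theta$, depend only on the supply curve, the law of the net load and the memory $L$. They do not depend on the duration, the discretization or the choice of equilibrium. We drop the time index of stationary variables when no confusion can result.

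\subsection{The Model}

\paragraph{The Decisions and the States:}
A continuum of identical lossless devices shares one state of charge, as in Section 5.3 of \citet{FRD}. We choose units so that the ramp constraint of the fleet, that is, its power rating, is one. Its capacity is a positive integer $n$, called the \emph{duration}. The net purchase $v_k$ and the state $s_k$ satisfy
\[
s_{k+1}=s_k+v_k,\qquad |v_k|\le1,\qquad 0\le s_k\le n .
\]

\paragraph{The Price:}
The net load $w_k$ is demand less renewable output. It is a stationary Markov chain on a compact interval with a weakly continuous kernel $Q$. A dispatch is \emph{causal} if $w_k$ has law $Q(w_{k-1},\cdot)$ given everything that happened before period $k$. Thus $v_k$ may depend on $w_k$, on the past and on randomization. Other resources supply $g=w_k+v_k$ at a convex cost $G(g)$, and the price is their marginal cost:
\[
\lambda_k=\Lambda(w_k+v_k),\qquad \Lambda=G'.
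\]

\begin{assumption}\label{as}
There are $g_-<g_+$ and $p>0$ with the following properties.
\begin{itemize}
\item[(a)] $\Lambda$ is Lipschitz. It equals $\lmin$ below $g_-$ and $\lmax$ above $g_+$, and its slope on $[g_-,g_+]$ is bounded below by a positive constant.
\item[(b)] For every $w$, the measure $Q(w,\cdot)$ dominates $p$ times Lebesgue measure on $[g_--2,g_++2]$.
\item[(c)] $\E\,\clip(m-w)=0$ for some $m\in(g_-,g_+)$.
\end{itemize}
\end{assumption}

The floor and the cap can be read as the marginal costs of curtailment and of emergency supply. We call a period a \emph{surplus} period if $w_k\in[g_--2,g_--1]$ and a \emph{scarcity} period if $w_k\in[g_++1,g_++2]$. Each has conditional probability at least $p$, and $p<1/4$. The price in such periods is $\lmin$ or $\lmax$, respectively, whatever storage does. Part (c) excludes a system in chronic surplus or shortage. We put $R=\lmax-\lmin$ and $\lambda^*=\Lambda(m)\in(\lmin,\lmax)$.

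\paragraph{The Excess Cost:}
Let $v^\infty_k=\clip(m-w_k)$. For a stationary causal dispatch, define
\[
d_k=v_k-v_k^\infty,\qquad \Ex=\E\,G(w+v)-\E\,G(w+v^\infty).
\]
Since $\E v=\E v^\infty=0$, we may replace $G$ here by $G_0(g)=G(g)-\lambda^*g$. The point $w+v^\infty$ is the point of $[w-1,w+1]$ nearest to $m$, and $|\Lambda(m+x)-\lambda^*|\ge c|x|$ for $|x|\le2$. Hence
\begin{equation}\label{cost}
c\,\E d^2\le\Ex\le R\,\E|d| .
\end{equation}
In particular, $v^\infty$ is the best dispatch when purchases and sales need only balance on average. We call $\Ex$ the \emph{excess cost}.

\paragraph{The Owners' Price Model:}
The owners observe $O_k=(\lambda_k,w_k)$. At the end of the period they record a common label $Z_k$ from a finite set $\mathcal Z$, drawn with probabilities $\kappa(\cdot\mid O_k)$. The label may, for instance, be the cell containing $O_k$ in an arbitrarily fine grid. The \emph{window} is $Y_k=(Z_{k-L},\dots,Z_{k-1})$, where $L\ge1$. We write $yz$ for the window obtained from $y$ by appending $z$ and dropping the oldest label.

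Given a stationary market, the \emph{fitted model} is the following Markov chain. In window $y$, it draws $O$ from the true conditional law $\hat Q(\cdot\mid y)$ of $O_k$ given $Y_k=y$. It then draws a label $z$ from $\kappa$ and moves to $yz$. Windows of probability zero are discarded. There is no estimation error, and the stationary law of $(Y_k,O_k)$ is the same under the model as in the market. With a single label, the model says that prices are i.i.d.\ with their true distribution, which is the belief used by \citet{FRD}.

\paragraph{The Bids:}
Let $u_i(y)$ be the marginal value of the $i$th unit of stored energy under the model. We set $u_i=\lmax$ for $i\le0$ and $u_i=\lmin$ for $i>n$. A \emph{bid curve} is such an array that is non-increasing in $i$ and satisfies, for $1\le i\le n$,
\begin{equation}\label{thr}
u_i(y)=\int\med\big(t_{i+1}(y,o),\,\lambda,\,t_{i-1}(y,o)\big)\,\hat Q(do\mid y),
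\qquad
t_j(y,o)=\sum_z\kappa(z\mid o)\,u_j(yz).
\end{equation}
With a single label, this is the stationary form of the threshold recursion of \citet{FRD}. An owner takes $O_k$ as given and chooses
\begin{equation}\label{resp}
v_k\in\operatorname*{arg\,max}_{|v|\le1,\ 0\le s_k+v\le n}\Big\{\int_0^{s_k+v}t_{\lceil x\rceil}(Y_k,O_k)\,dx-\lambda_kv\Big\}.
\end{equation}

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{as}, every fitted model has a bid curve for every duration $n$. The response \eqref{resp} maximizes long-run average profit under the model. The maximum is
\begin{equation}\label{val}
\hat\V(n)=\E\big[(\lambda-t_i(Y,O))^++(t_{i+1}(Y,O)-\lambda)^+\big]\qquad\text{for each }i=0,\dots,n .
\end{equation}
\end{lemma}

\begin{definition}
An \emph{equilibrium} of duration $n$ consists of a stationary process $(s_k,w_k,v_k,Z_k)$ with causal dispatch and a bid curve for the model fitted to this process, such that \eqref{resp} holds almost surely at the price $\lambda_k=\Lambda(w_k+v_k)$.
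\end{definition}

Any rule for breaking ties or choosing among clearing prices is allowed. The owners' only error is to treat the window as a sufficient statistic for future prices. They use the state of charge in their decisions, but not as a predictor of prices.

\section{Characterization of the Equilibrium Policy and Its Performance}\label{sec:policy}

\subsection{The Equilibrium Policy}

\begin{theorem}\label{thm:ex}
Let Assumption~\ref{as} hold, and let each $\kappa(z\mid\cdot)$ be continuous and strictly positive. Then an equilibrium exists for all $n$ and $L$. In particular, one exists for the model of independent prices.
\end{theorem}

The remaining results need no condition on $\kappa$ other than measurability. The next theorem is the basis for all of those on equilibria.

\begin{theorem}\label{thm:flat}
Let Assumption~\ref{as} hold and fix $L$. There are constants $\eta,c,C>0$ such that the following hold in every equilibrium of every duration $n$, where $\lambda^\circ$ is any median of the price.
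\begin{itemize}
\item[(i)] $\Pb(\lambda\le\lambda^\circ+Ce^{-cn})\ge\frac12+\eta$ and $\Pb(\lambda\ge\lambda^\circ-Ce^{-cn})\ge\frac12+\eta$.
\item[(ii)] $|u_i(y)-\lambda^\circ|\le Ce^{-c\min(i,\,n+1-i)}$ for $1\le i\le n$ and all windows $y$.
\item[(iii)] $|\lambda^\circ-\lambda^*|\le C/n$.
\end{itemize}
\end{theorem}

By (i), a fraction $2\eta$ of all prices lies in an exponentially short interval. By (ii), a fleet that is one tenth full and a fleet that is nine tenths full bid the same price, up to an exponentially small difference. Away from its two limits, the fleet is almost perfectly elastic at the median, within its ramp constraint.

\subsection{The Performance of the Policy}

Following \citet{FRD}, we define the \emph{competitive ratio} as the realized average profit $\V=-\E[\lambda v]$ divided by the average profit of a price-taking device of the same size that knows all equilibrium prices in advance.

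\begin{theorem}\label{thm:perf}
Let Assumption~\ref{as} hold and fix $L$. In every equilibrium of duration $n$:
\begin{itemize}
\item[(i)] $\Pb(s=0)$ and each of the probabilities $\Pb(\lfloor s\rfloor=i)$, $0\le i\le n$, lie between $c/n$ and $C/n$;
\item[(ii)] $c/n\le\Ex\le C/n$;
\item[(iii)] the competitive ratio is $1-O(1/n)$.
\end{itemize}
\end{theorem}

For comparison, let $\Ex^*(n)$ be the least excess cost of a stationary causal dispatch, where $n\ge0$ may now be real. The rate below is of the kind found by \citet{BG} for controlled buffers. We include a proof for the present setting.

\begin{proposition}\label{prop:eff}
Under Assumption~\ref{as}, the minimum $\Ex^*(n)$ is attained, and
\[
c\,(n+1)^{-2}\le\Ex^*(n)\le C\,(n+1)^{-2}.
\]
\end{proposition}

\begin{remark}
An equilibrium fleet of duration $n$ thus does the work of an efficient fleet of duration $\Theta(\sqrt n)$, while its competitive ratio tends to one. Once prices respond to storage, a high competitive ratio does not show that capacity is being used well.
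\end{remark}

\section{Characterization of the Perceived Value of Storage}\label{sec:value}

A small owner who considers another duration $n'$ takes the market as given. That owner computes $\hat\V(n')$ from the model fitted to the prevailing equilibrium.

\begin{theorem}\label{thm:val}
Let Assumption~\ref{as} hold and fix $L$. Consider the model fitted to any equilibrium of duration $n$, and let $\overline\V=\E|\lambda-\lambda^\circ|$. For every integer $n'\ge1$,
\[
0\le\overline\V-\hat\V(n')\le Ce^{-c\min(n,n')}
\qquad\text{and}\qquad
\hat\V(n'+1)-\hat\V(n')\ge ce^{-Cn'} .
\]
In particular, $\sup_{n'}\hat\V(n')-\hat\V(n)=e^{-\Theta(n)}$ as $n\to\infty$.
\end{theorem}

According to the model, even unlimited capacity is worth only exponentially little more than what is installed. By Theorem~\ref{thm:perf}(ii), however, multiplying the fleet's duration by a large enough constant would save $\Theta(1/n)$ per period, even with the same method of bidding.

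\begin{remark}
The exponential rate comes from the feedback. To see this, suppose that prices are exogenous and i.i.d., with median $x$ and a density bounded by $D$. For a stationary causal policy put $d=v-\operatorname{sgn}(x-\lambda)$. Stationarity of $(s-n/2)^2$ gives $\E|d|\ge1/(n+2)$. The profit falls short of $\E|\lambda-x|$ by
\[
\E\big[|\lambda-x|\,|d|\big]\ge\sup_{\epsilon>0}\epsilon\,(\E|d|-4D\epsilon)\ge\frac{1}{16D(n+2)^2}.
\]
\end{remark}

\section{Implications of the Equilibrium Policy}\label{sec:imp}

\subsection{Investment in Duration}

Keep the power rating fixed, and let a unit of energy capacity cost $r$ per period. The owners' model says that a change from $n$ to $n'$ \emph{pays} if $\hat\V(n')-rn'>\hat\V(n)-rn$. An efficient duration $n^*$ minimizes $\Ex^*(n)+rn$ over real $n\ge0$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, fix $L$, and let $r$ be small enough. In every equilibrium of duration $n$:
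\begin{itemize}
\item[(i)] if $n\le c\log(1/r)$, adding one unit pays;
\item[(ii)] if $n\ge C\log(1/r)$, no expansion of any size pays, and retiring one unit does.
\end{itemize}
Suppose that, starting from $n=1$, units are added one at a time for as long as this pays, and that the market settles in some equilibrium at each duration. Then the process stops at $n=\Theta(\log(1/r))$, with $\Ex+rn=\Theta(1/\log(1/r))$. In contrast, $n^*=\Theta(r^{-1/3})$ and $\Ex^*(n^*)+rn^*=\Theta(r^{2/3})$.
\end{corollary}

The duration built is therefore logarithmic in the efficient one. This happens under perfect competition and marginal-cost pricing, with unlimited data.

\subsection{Reserves}

An empty fleet cannot help in a scarcity period, so other resources must replace its whole power rating. By Theorem~\ref{thm:perf}(i), this event has probability $\Theta(1/n)$ in equilibrium. Since $d\ge1$ on this event, \eqref{cost} gives $\Pb(s=0)\le C\Ex$ for every stationary causal dispatch. The probability under efficient dispatch is therefore $O(1/n^2)$. \citet{FRD} attribute a need for reserves to the operator's errors in estimating the state. The effect found here is separate, and remains when the market clears exactly.

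\subsection{Disclosure of the State of Charge}

Neither a finer discretization nor a longer fixed window changes the rates above. Publishing the omitted variable can. The next statement is a version of the classical welfare theorem for competitive storage.

\begin{proposition}\label{prop:disc}
Let Assumption~\ref{as} hold. For each $n$ there is a dispatch attaining $\Ex^*(n)$ for which $(s_k,w_{k-1})$ is a Markov state, so that a model fitted on this pair is the true law of the market. At the resulting prices, no causal policy of duration $n$ earns a higher long-run average profit than this dispatch. If $n=n^*$, no causal policy of any duration earns more net of the capacity cost.
\end{proposition}

\citet{FRD} suggest that the operator may need access to the state of charge. Proposition~\ref{prop:disc} gives a reason to pass the aggregate on to the market.

\section{Conclusion}\label{sec:con}

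We analyzed a fleet of identical lossless devices that bids with a finite-memory model of the prices it helps to set. Every equilibrium has a nearly flat bid curve and concentrates a constant fraction of prices at the median. These prices then tell the owners that more capacity is almost worthless, and investment stops at a duration logarithmic in the efficient one.

The results are asymptotic, and the constants in our proofs deteriorate quickly with $L$. We have not shown that a learning process converges to an equilibrium. Nor have we treated conversion losses, deterministic seasonality, devices that differ from one another, or forecasts with unbounded memory. Two natural next questions are how fast $L$ must grow with $n$ to recover the efficient rates, and whether diversity in the fleet can do so.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

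Assumption~\ref{as} is in force throughout, and $F(x)=\Pb(\lambda\le x)$. The class of models is invariant under the reflection
\[
(\lambda,w,v,s,u_i)\mapsto(-\lambda,-w,-v,n-s,-u_{n+1-i}),
\]
and ``by symmetry'' refers to this map.

We write $\hat\E$ for expectation under the fitted model and $\hat P$ for its transition matrix on windows. Each $\hat Q(\cdot\mid y)$ dominates $p$ times the law of $(\lmin,w)$ with $w$ uniform on the surplus interval, and likewise for scarcity. After $L$ such draws, the window no longer depends on its initial value. Hence
\begin{equation}\label{mix}
\osc(\hat P^kf)\le(1-p^L)^{\lfloor k/L\rfloor}\osc f .
\end{equation}
The true law of $Y$ is invariant for $\hat P$, and by \eqref{mix} it is the only invariant law.

\begin{proof}[\bf Proof of Lemma~\ref{lem:opt}]
The right side of \eqref{thr} maps the compact convex set of non-increasing arrays with entries in $[\lmin,\lmax]$ continuously into itself. Brouwer's theorem gives a bid curve.

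The maximum in \eqref{resp} is a sup-convolution of concave piecewise linear functions with integer breakpoints, so it is affine in the state between integers. At state $i$ it equals $\sum_{j=1}^it_j+(\lambda-t_i)^++(t_{i+1}-\lambda)^+$. Its slope on $[i-1,i]$ is therefore $\med(t_{i+1},\lambda,t_{i-1})$.

Put $U(s,y)=U_0(y)+\int_0^su_{\lceil x\rceil}(y)\,dx$, and let $\mathcal T$ be the Bellman operator of the model. By \eqref{thr}, $\mathcal TU-U$ does not depend on $s$. By \eqref{mix}, we can choose $U_0$ to solve the Poisson equation that makes $\mathcal TU-U$ constant. This is the average-reward optimality equation with a bounded solution. So \eqref{resp} is optimal and the constant is $\hat\V(n)$. Averaging the equation at $s=i$ over the invariant law gives \eqref{val}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ex}]
We use a fixed point in stationary measures, in the manner of \citet{DGMM} and \citet{EP}. Let $\mathcal M$ be the set of laws of feasible tuples $(s,y,w_-,w,v)$ with two properties. First, $w$ has law $Q(w_-,\cdot)$ given $(s,y,w_-)$. Second, if $z$ is drawn from $\kappa(\cdot\mid\Lambda(w+v),w)$, then $(s+v,yz,w)$ has the same law as $(s,y,w_-)$.

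Since $Q$, $\kappa$ and $\Lambda$ are continuous, $\mathcal M$ is convex and weakly compact. For any causal dispatch, every limit point of the time-averaged laws of these tuples lies in $\mathcal M$. Conversely, each $\mu\in\mathcal M$ generates a stationary Markov dispatch. Under it, every window has probability at least $(\min\kappa)^L>0$.

For a non-increasing array $u$, let $\mathcal M(u)$ consist of the $\mu\in\mathcal M$ under which \eqref{resp} holds almost surely with $\lambda=\Lambda(w+v)$. The shortfall of $v$ from the maximum in \eqref{resp} is non-negative and jointly continuous in $(u,s,y,w,v)$, and $\mathcal M(u)$ is defined by the vanishing of its integral. So $u\mapsto\mathcal M(u)$ has convex values and a closed graph.

The values are also non-empty. For each $(s,y,w)$, Kakutani's theorem on the feasible interval gives a $v$ that is a best response to the price $\Lambda(w+v)$. Dispatch the smallest such $v$ in each period and take a limit point of the time-averaged laws.

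Let $\Phi(u,\mu)$ be the right side of \eqref{thr} for the model fitted to $\mu$. It is continuous, because window probabilities are bounded below. By the Kakutani--Fan--Glicksberg theorem, the correspondence $(u,\mu)\mapsto\{\Phi(u,\mu)\}\times\mathcal M(u)$ has a fixed point. This is an equilibrium.
\end{proof}

The proof of Theorem~\ref{thm:flat} needs three lemmas. The first concerns the fitted model and the other two the actual market. Define the envelopes
\[
a_i=\min_yu_i(y),\qquad b_i=\max_yu_i(y).
\]
Both are non-increasing, and $a_i\le t_i\le b_i$. Put $\tau=2L/p^L$ and $c_0=(1+\tau)^{-2}$.

\begin{lemma}\label{lem:model}
Every bid curve, of any duration and for any fitted model, has the following properties.
\begin{itemize}
\item[(i)] $b_i-b_{i+1}\le p^{-1}(b_{i-1}-b_i)$ for $i\ge1$. Also $b_1<\lmax$ and $a_n>\lmin$.
\item[(ii)] $b_{i+2K}\le a_i+R(1-p^L)^{\lfloor K/L\rfloor}$ for all integers $i$ and $K\ge0$.
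\item[(iii)] If $\eta>0$ and $F(x)\ge\frac12+\eta$, then $b_i\le x+3Re^{-c_0\eta i}$ for $i\ge0$.
\item[(iv)] Let $H\ge8\tau$ be an integer and let $F(x)\ge\frac12-p^{2H}/16$. Then $f_i=(b_i-x)^+$ satisfies $f_i-f_{i+H}\le3(f_{i-H}-f_i)$ for $i\ge H$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The median in \eqref{thr} is at most $t_{i-1}$, and equals $t_{i+1}$ in a surplus period. So $b_i\le pb_{i+1}+(1-p)b_{i-1}$ for $1\le i\le n$, which gives the inequality. It is trivial for $i>n$. If $b_1=b_0$, all differences would vanish, although $b_{n+1}<b_0$. Thus $b_1<\lmax$, and $a_n>\lmin$ by symmetry.

(ii) By \eqref{thr}, $\hat Pu_{i+1}\le u_i\le\hat Pu_{i-1}$ for all integers $i$. Hence $u_{i+2K}\le\hat P^Ku_{i+K}\le u_i$. Now apply \eqref{mix} to the middle term.

(iii) In (iii) and (iv) we have $F(x)>0$, so $x\ge\lmin$. Run the fitted model, and let an integer $I_k$ move by $\xi_k=1$ if $\lambda_k\le x$ and by $\xi_k=-1$ otherwise. In both cases $(\med(t_{i+1},\lambda,t_{i-1})-x)^+\le(t_{i+\xi}-x)^+$. By Jensen's inequality,
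\begin{equation}\label{sub}
(u_i(y)-x)^+\le\hat\E_y\,(u_{i+\xi_0}(Y_1)-x)^+,\qquad i\ge1 .
\end{equation}
For $i>n$ this holds because the left side is zero. So $(u_{I_k}(Y_k)-x)^+$ is a bounded submartingale until $I_k$ reaches $0$.

The stationary mean of $\xi$ is $\bar\xi=2F(x)-1$. By \eqref{mix}, $h(y)=\sum_{k\ge0}(\hat\E_y\xi_k-\bar\xi)$ satisfies $|h|\le\tau$. The process
\[
M_k=I_k+h(Y_k)-k\bar\xi
\]
is a martingale whose increments are at most $2+2\tau$ in absolute value.

Suppose that $\bar\xi\ge2\eta$ and put $\theta=c_0\eta$. Hoeffding's lemma bounds the conditional mean of $e^{-\theta(M_{k+1}-M_k)}$ by $e^{2\theta\eta}\le e^{\theta\bar\xi}$. So $e^{-\theta(I_k+h(Y_k))}$ is a supermartingale, and the walk started at $i$ reaches $0$ with probability at most $e^{2\theta\tau-\theta i}\le3e^{-\theta i}$. Runs of surplus periods force the walk out of $[1,n]$ almost surely. At the exit, the submartingale is at most $R$ if $I=0$ and is zero if $I=n+1$. This proves (iii).

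(iv) Start the walk at $i$, and let $T$ be the first time it reaches $i-H$ or $i+H$. A run of $2H$ surplus periods forces this, so $\hat\E T\le2Hp^{-2H}$. Since $\bar\xi\ge-p^{2H}/8$, optional stopping of $M$ gives
\[
\hat\E(I_T-i)\ge-H/4-2\tau\ge-H/2 .
\]
Hence $I_T=i+H$ with probability at least $1/4$. By \eqref{sub}, $f_i\le\frac14f_{i+H}+\frac34f_{i-H}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:clear}
In an equilibrium, with $i=\lfloor s\rfloor$, almost surely
\begin{gather}
\min\{\Lambda(w+1),a_{i+2}\}\le\lambda\le\max\{\Lambda(w-1),b_i\},\label{price}\\
-C(\lambda^*-a_{i+2})^+\le d\le C(b_i-\lambda^*)^+.\label{drift}
\end{gather}
If $a_{i+2}\ge\lambda^*$ and $|w-m|\le1/2$, then $d\ge c\,(a_{i+2}-\lambda^*)$.
\end{lemma}

\begin{proof}
If $v>-1$, then $\lambda\le b_i$. Indeed, either $s+v=0$, in which case $i=0$ and $b_i=\lmax$, or $v$ can be decreased and optimality gives $\lambda\le t_{\lceil s+v\rceil}\le b_i$. Similarly, if $v<1$, then $\lambda\ge a_{i+2}$. This proves \eqref{price}.

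If $d>0$, then $v>-1$ and $v^\infty<1$, and the latter gives $w+v^\infty\ge m$. Hence $b_i\ge\lambda\ge\Lambda(m+d)\ge\lambda^*+cd$. If $d<0$, then likewise $a_{i+2}\le\lambda\le\lambda^*-c|d|$. This proves \eqref{drift}.

Finally, let $|w-m|\le1/2$. Either $v=1$ and $d\ge1/2$, or $\Lambda(m+d)=\lambda\ge a_{i+2}$. The last claim follows because $\Lambda$ is non-decreasing, bounded and Lipschitz, and $d\ge0$ by \eqref{drift}.
\end{proof}

To follow the actual state, we remove the persistence of the net load. By Assumption~\ref{as}(b),(c), the function $\chi(w)=\sum_{l\ge1}\E[v^\infty_l\mid w_0=w]$ is bounded in absolute value by some integer $A\ge1$. For any causal dispatch, put
\[
\tilde s_k=s_k+\chi(w_{k-1}),\qquad \zeta_k=v_k^\infty+\chi(w_k)-\chi(w_{k-1}),\qquad X_k=\tilde s_k+\zeta_k .
\]
Then $\zeta_k$ has mean zero given the past, and
\begin{equation}\label{walk}
\tilde s_{k+1}=\tilde s_k+\zeta_k+d_k=X_k+d_k .
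\end{equation}
The points $\tilde s_k$, $X_k$ and $X_k+d_k$ all lie within $A+1$ of $s_k$. Over a run of $4A$ surplus periods the $\zeta_k$ sum to at least $2A$, so one of them is at least $1/2$. In particular, $\E\zeta^2>0$.

\begin{lemma}\label{lem:occ}
In an equilibrium, let $\pi_i=\Pb(\lfloor s\rfloor=i)$ for $0\le i\le n$.
\begin{itemize}
\item[(i)] $\pi_j\ge p\pi_i$ whenever $|i-j|=1$, and $\Pb(s=0)\ge p\pi_0$.
\item[(ii)] For $0\le i<j\le n$,
\[
c\exp\Big(-C\sum_{l=i}^j(\lambda^*-a_l)^+\Big)\le\frac{\pi_j}{\pi_i}\le C\exp\Big(C\sum_{l=i}^j(b_l-\lambda^*)^+\Big).
\]
\item[(iii)] If $j<J\le n$ and $a_J\ge\lambda^*$, then $(a_J-\lambda^*)\,\Pb(s<j)\le C/(J-j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:model}(i), the thresholds $t_1,\dots,t_n$ lie strictly between the floor and the cap. So a surplus period moves the state to $\min(s+1,n)$, and a scarcity period moves it to $\max(s-1,0)$. The claim follows from stationarity. In particular, every $\pi_i$ is positive.

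(ii) We use a discrete form of Tanaka's formula. Let
\[
\rho(x)=\E\big[(X-x)^+-(\tilde s-x)^+-\zeta\,\mathbf 1\{\tilde s>x\}\big].
\]
The expression in brackets is non-negative and vanishes unless $x$ lies between $\tilde s$ and $X$. Its integral over $x$ is $\zeta^2/2$. By \eqref{walk}, stationarity and $\E d=0$,
\begin{equation}\label{rho}
\rho(x)=\E[(X-x)^+-(X+d-x)^+]=\E[(x-X)^+-(x-X-d)^+].
\end{equation}

Put $B=5A+1$ and $\bar\rho_i=\int_{i-B}^{i+B}\rho(x)\,dx$. We first show that
\begin{equation}\label{comp}
c\pi_i\le\bar\rho_i\le C\pi_i .
\end{equation}
Only states within $B+A+1$ of $i$ contribute to $\bar\rho_i$, so the upper bound follows from (i). For the lower bound, start from $\lfloor s_0\rfloor=i$ and consider a run of $4A$ surplus periods. Some $k<4A$ then has $\zeta_k\ge1/2$ and $|s_k-i|\le4A$. By stationarity,
\[
2\bar\rho_i\ge\E\big[\zeta^2;\,|s-i|\le4A\big]\ge\frac{p^{4A}\pi_i}{16A}.
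\]

Next, let $\psi_x(z)=(z-x)^+-(z-x-1)^+$. By \eqref{rho},
\[
\rho(x+1)-\rho(x)=\E[\psi_x(X+d)-\psi_x(X)].
\]
The difference in brackets lies between $\min(d,0)$ and $\max(d,0)$, and it vanishes unless $|s-x|\le A+2$. Integrate over $[i-B,i+B]$ and use \eqref{drift}, (i) and \eqref{comp}. With $B'=B+A+4$, this gives
\[
-C(\lambda^*-a_{i+B'})^+\le\frac{\bar\rho_{i+1}}{\bar\rho_i}-1\le C(b_{i-B'}-\lambda^*)^+ .
\]
The ratio $\bar\rho_{i+1}/\bar\rho_i$ is bounded below by a positive constant, so the same bounds hold for its logarithm with a larger $C$. Sum them from $i$ to $j-1$. Removing the shift $B'$ changes each sum by a bounded amount. Now (ii) follows from \eqref{comp}.

(iii) We may assume $J-j\ge4A+8$. Let $x\in[j+A+1,\,J-A-3]$, and consider the last bracket in \eqref{rho}. It vanishes unless $s\le J-2$. In that case $d\ge0$ by \eqref{drift}, so the bracket is non-negative. It equals $d$ when $s<j$. The event $|w-m|\le1/2$ has conditional probability at least $p$, so Lemma~\ref{lem:clear} gives
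\[
\rho(x)\ge\E[d;\,s<j]\ge c\,(a_J-\lambda^*)\,\Pb(s<j).
\]
Integrate over these $x$ and use $\int\rho=\E\zeta^2/2\le C$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:flat}]
By enlarging $C$, it suffices to treat large $n$. Let $0<\eta\le p^4/9$ and $\epsilon>0$ be constants, to be fixed in Step 2. Put $K=\lceil\epsilon n\rceil$ and $\beta=R(1-p^L)^{\lfloor K/L\rfloor}$, and take $n$ so large that $(n+1)\beta\le1$. Among the indices $0,\dots,n+1$, define
\[
j_1=\max\{j:\Pb(\lambda\le b_j)\ge\tfrac12+\eta\},\qquad
j_2=\min\{j:\Pb(\lambda\ge a_j)\ge\tfrac12+\eta\}.
\]
These exist because $b_0=\lmax$ and $a_{n+1}=\lmin$. Every median satisfies $a_{j_2}\le\lambda^\circ\le b_{j_1}$. So (i) will follow from
\begin{equation}\label{goal}
b_{j_1}-a_{j_2}\le Ce^{-cn}.
\end{equation}
We first show that few cells lie between $j_1$ and $j_2$, and then that the bid curve cannot drop appreciably over so few cells.

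We begin with an observation. Let $W$ be the distribution function of $w$. Assumption~\ref{as}(c) says that $W$ has average $1/2$ on $[m-1,m+1]$, and by (b) it increases there at rate at least $p$. Hence $W(m+1)\ge\frac12+p$. If $b_j\ge\lambda^*$, then \eqref{price} gives $\lambda\le b_j$ on the event $\{w\le m+1,\ s\ge j\}$. Thus $F(b_j)\ge\frac12+p-\Pb(s<j)$, and therefore
\begin{equation}\label{mass}
j_1<j\le n\ \text{ and }\ b_j\ge\lambda^*\quad\Longrightarrow\quad\Pb(s<j)\ge2p/3 .
\end{equation}

\emph{Step 1: the number of cells.} Let $\ell=(j_2-j_1)^+$. We claim that
\begin{equation}\label{ell}
\ell\le C_1\eta n+4K+3,
\end{equation}
where $C_1$ does not depend on $\eta$ or $\epsilon$. Assume $\ell\ge4$. By the definitions of $j_1$ and $j_2$, the price lies in $\mathcal I=[a_{j_2-1},b_{j_1+1}]$ with probability less than $2\eta$. Choose $g\in[g_-,g_+]$ with $\Lambda(g)\in\mathcal I$. If $j_1+1\le\lfloor s\rfloor\le j_2-3$ and $|w-g|\le1$, then $\lambda\in\mathcal I$ by \eqref{price}. The second event has conditional probability at least $2p$, so the first has probability at most $\eta/p$. By Lemma~\ref{lem:occ}(i),
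\begin{equation}\label{win}
\sum_{j_1<i<j_2}\pi_i\le3\eta/p^3\le p/3 .
\end{equation}

Let $j_1<j<j_2$ and $b_j\ge\lambda^*$. By \eqref{mass} and \eqref{win}, some $i\le j_1$ has $\pi_i\ge p/(3n+3)$. By Lemma~\ref{lem:model}(ii), $a_l\ge\lambda^*-\beta$ for all $l\le j-2K$. Since $(n+1)\beta\le1$, Lemma~\ref{lem:occ}(ii) gives $\pi_l\ge c/n$ for $j_1<l\le j-2K$. Comparing with \eqref{win}, we obtain $j-j_1\le2K+C\eta n$, with $C$ independent of $\eta$ and $\epsilon$.

By symmetry, if $j_1<j<j_2$ and $a_j\le\lambda^*$, then $j_2-j\le2K+C\eta n$. Since $a_j\le b_j$, each of the $\ell-1$ indices is of one of these two kinds. This proves \eqref{ell}.

\emph{Step 2: the drop of the bid curve.} We fix the constants in the following order. Choose an integer $H\ge8\tau$ with $3^{C_1/H}\le e^{c_0/12}$. Put
\[
\eta=\min\{p^4/9,\ p^{2H}/16,\ 1/(8C_1)\},\qquad\theta=c_0\eta .
\]
Then choose $\epsilon\in(0,1/40)$ with $(81/p^2)^\epsilon\le e^{\theta/12}$.

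For large $n$, \eqref{ell} gives $\ell\le n/3$. So $j_1\ge n/3$ or $n+1-j_2\ge n/3$, and by symmetry we assume the first. Lemma~\ref{lem:model}(iii) with $x=b_{j_1}$ gives
\[
b_{j_1-H}-b_{j_1}\le Ce^{-\theta n/3}.
\]
Let $j=\max(j_1,j_2-1)$. Then $F(b_j)\ge\frac12-\eta$. This is clear if $j=j_1$, and otherwise it follows from $\Pb(\lambda\ge a_j)<\frac12+\eta$. Apply Lemma~\ref{lem:model}(iv) with $x=b_j$ at $i=j_1,\,j_1+H,\,j_1+2H,\dots$. The sequence $f$ vanishes after at most $\lceil\ell/H\rceil$ steps, so
\[
b_{j_1-H}-b_j\le C\,3^{\ell/H}e^{-\theta n/3}.
\]
The same bound holds for $b_{j-1}-b_j$. Now apply Lemma~\ref{lem:model}(i) for $2K+1$ further steps. By \eqref{ell} and the choice of constants,
\[
b_{j_1}-b_{j+2K+1}\le Cp^{-2K}3^{\ell/H}e^{-\theta n/3}
\le C\,(81/p^2)^K\,e^{\theta n/12}e^{-\theta n/3}\le Ce^{-\theta n/6}.
\]
By Lemma~\ref{lem:model}(ii), $a_{j_2}\ge a_{j+1}\ge b_{j+2K+1}-\beta$. This proves \eqref{goal} and part (i).

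Now take a bid curve $u'$ of any duration $n'$ for the same fitted model. Part (i), Lemma~\ref{lem:model}(iii) and its mirror image give
\begin{equation}\label{any}
-C\big(e^{-cn}+e^{-c(n'+1-i)}\big)\le u'_i(y)-\lambda^\circ\le C\big(e^{-cn}+e^{-ci}\big),\qquad1\le i\le n'.
\end{equation}
Taking $u'=u$ proves (ii).

\emph{Step 3: the level of the bid curve.} Let $\gamma=\lambda^\circ-\lambda^*$. By symmetry it suffices to show $\gamma\le C/n$, and we may assume $\gamma\ge1/n$. If $j_1>(1-\epsilon)n$, then parts (iii) and (i) of Lemma~\ref{lem:model} would give
\[
\lambda^*-\lmin\le b_{j_1}-b_{n+1}\le Cp^{-\epsilon n}e^{-\theta(1-\epsilon)n},
\]
which is false for large $n$. So $j'=\lfloor(1-\epsilon)n\rfloor+1$ exceeds $j_1$. Let $J=\lfloor(1-\epsilon/2)n\rfloor$. By (ii), $b_{j'}\ge a_J\ge\lambda^*+\gamma/2$ for large $n$. Then \eqref{mass} gives $\Pb(s<j')\ge2p/3$, and Lemma~\ref{lem:occ}(iii) gives $\gamma\le C/n$.
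\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:perf}]
By Theorem~\ref{thm:flat}(ii),(iii),
\[
\sum_{l=0}^{n+2}\big(|a_l-\lambda^*|+|b_l-\lambda^*|\big)\le C .
\]
Lemma~\ref{lem:occ}(ii) then shows that all the $\pi_i$ are within a constant factor of one another. With Lemma~\ref{lem:occ}(i), this proves (i).

By \eqref{drift} and (i), $\E|d|\le C/n$. In a scarcity period with $s=0$ we have $d\ge1$, so $\E d^2\ge p\,\Pb(s=0)\ge c/n$. Now (ii) follows from \eqref{cost}.

For (iii), every feasible schedule of duration $n$ satisfies, for any number $x$,
\begin{equation}\label{omni}
-\sum_{k<N}\lambda_kv_k\le\sum_{k<N}|\lambda_k-x|+|x|\,n .
\end{equation}
So the perfect-foresight average profit is at most $\E|\lambda-\lambda^*|$, and this number is at least $pR$. The function $v\mapsto|\Lambda(w+v)-\lambda^*|+(\Lambda(w+v)-\lambda^*)v$ is Lipschitz on $[-1,1]$, uniformly in $w$, and it vanishes at $v^\infty$. Since $\E v=0$, we obtain $\E|\lambda-\lambda^*|-\V\le C\,\E|d|\le C/n$.
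\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:eff}]
Use the set $\mathcal M$ from the proof of Theorem~\ref{thm:ex}, with a single label and real $n$. It is compact, so the minimum is attained by a stationary Markov dispatch. It contains all limit points of time-averaged laws, so no causal dispatch, stationary or not, has a long-run average excess cost below $\Ex^*(n)$.

For the lower bound, square \eqref{walk} and use stationarity:
\[
\E\zeta^2=-\E[d\,(2X+d)]\le C(n+1)\,\E|d| .
\]
Hence $\E d^2\ge c\,(n+1)^{-2}$, and \eqref{cost} applies.

For the upper bound we may take $n$ large. Let $\Gamma>0$ be a constant to be chosen, and put
\[
z_1=\tilde s+10A+\Gamma,\qquad z_2=n-\tilde s+10A+\Gamma,\qquad q=\frac1{z_1}-\frac1{z_2},\qquad \phi(\tilde s)=-\log(z_1z_2).
\]
Then $\phi'=-q$ and $|\Gamma q|\le1$. The sum $S=1/z_1+1/z_2$ satisfies $S^2=q^2+4S/(z_1+z_2)\le q^2+4S/n$. Therefore $\phi''\le S^2\le2q^2+16/n^2$.

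Consider the policy that aims at $v'=\clip(m+\Gamma q-w)$ and then projects $s+v'$ onto $[0,n]$. Let $\omega$ be the distance moved by the projection. The difference $v'-v^\infty$ never has the opposite sign to $q$, and it equals $\Gamma q$ for $w$ in a unit interval adjacent to $m$. Before the projection, $\tilde s$ moves by $\zeta+v'-v^\infty$, which is at most $3A$ in absolute value, while $z_1,z_2\ge9A$. By Taylor's formula, the conditional mean change of $\phi$ in this move is at most
\[
-p\Gamma q^2+C_2(q^2+n^{-2}),
\]
where $C_2$ depends only on $A$. Take $\Gamma=(C_2+1)/p$. The projection moves $\tilde s$ inward, within $A+1$ of $0$ or $n$, where $|q|\ge c$ for large $n$. It therefore lowers $\phi$ by at least $c\,\omega$. Since $\phi$ is bounded on the reachable states, the long-run average of $\E[q^2+c\,\omega]$ is at most $C_2/n^2$.

If $w+v'\ne w+v^\infty$, both points lie between $m$ and $m+\Gamma q$. Hence $G_0(w+v)-G_0(w+v^\infty)\le Cq^2+R\,\omega$, and the upper bound follows.
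\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:val}]
The fitted model has the true price distribution. So \eqref{omni} with $x=\lambda^\circ$ gives $\hat\V(n')\le\overline\V$. For $n'\ge2$, apply \eqref{val} with duration $n'$ and $i=\lfloor n'/2\rfloor$. By \eqref{any}, both thresholds in that formula are within $Ce^{-c\min(n,n')}$ of $\lambda^\circ$. This proves the first claim, and the case $n'=1$ is covered by enlarging $C$.

For the second claim, operate the first $n'$ units of a device of duration $n'+1$ by the optimal policy for duration $n'$. By Lemma~\ref{lem:model}(i), this policy buys as much as it can in surplus periods and sells as much as it can in scarcity periods. It is thus idle in a surplus period that finds it full and in a scarcity period that finds it empty. Fill the extra unit in periods of the first kind and empty it in periods of the second kind, whenever possible. This respects the ramp constraint, and each completed cycle earns $R$.

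Any run of $n'+1$ surplus periods followed by $n'+1$ scarcity periods completes a cycle. Under the model, each block of $2n'+2$ periods is such a run with probability at least $p^{2n'+2}$. Hence
\[
\hat\V(n'+1)-\hat\V(n')\ge\frac{R\,p^{2n'+2}}{2n'+2}. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
Part (i) follows from the second bound of Theorem~\ref{thm:val}. For (ii), the first bound gives $\overline\V-\hat\V(n-1)<r$. Since $\hat\V$ is non-decreasing and at most $\overline\V$, no expansion gains as much as $r$, and retiring one unit loses less than $r$. The process therefore stops at $n=\Theta(\log(1/r))$, and its cost is given by Theorem~\ref{thm:perf}(ii).

The minimizer $n^*$ exists by compactness, applied jointly to $n$ in a bounded interval and to the law of the dispatch. By Proposition~\ref{prop:eff}, the minimum of $\Ex^*(n)+rn$ is $\Theta(r^{2/3})$. Both $rn^*$ and $(n^*+1)^{-2}$ are then $O(r^{2/3})$, so $n^*=\Theta(r^{-1/3})$.
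\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:disc}]
Let $v$ be the optimal Markov dispatch from the proof of Proposition~\ref{prop:eff}, with prices $\lambda$ and average profit $\V$. Let $v'$ be a causal policy of duration $n'$, and let $\V'$ be the upper limit of its expected average profit at these prices. For $0<\epsilon<1$, the dispatch $v+\epsilon(v'-v)$ is causal and feasible for the duration $n+\epsilon(n'-n)$. Since $\Lambda$ is Lipschitz,
\[
G\big(w+v+\epsilon(v'-v)\big)\le G(w+v)+\epsilon\lambda\,(v'-v)+C\epsilon^2 .
\]
Averaging over time gives
\[
\Ex^*\big(n+\epsilon(n'-n)\big)\le\Ex^*(n)-\epsilon\,(\V'-\V)+C\epsilon^2 .
\]
If $n'=n$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\V'\le\V$. If $n=n^*$, the left side is at least $\Ex^*(n)-r\epsilon(n'-n)$, and the same limit gives $\V'-rn'\le\V-rn$.
\end{proof}

\end{document}
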